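# DENSITY ESTIMATION UNDER SYMMETRIC MULTIPLICATIVE NOISE: ORACLE INEQUALITY, MINIMAX RATES AND THE COST OF THE NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** A density $f$ on $\mathbb R^+$ is to be estimated in $\mathbb L^2$ from $n$ independent copies of $Y=XU$. Here $X$ has density $f$, and the independent noise $U$ is uniform on $[1-a,1+a]$ with $a$ known. For each $a\in(0,1]$ we build a data-driven Laguerre estimator that satisfies an oracle inequality for every square integrable $f$, without boundedness or moment conditions. In dimension $m$, its variance term is the smaller of $m^{3/2}(1+\mathbb E\sqrt{Y\wedge m})/n$ and $m/n^{2/3}$, where Comte and Dion [2016] have a term of order $m^3/n$. For fixed $a$, the estimator is minimax up to constants on Sobolev-Laguerre balls of every order $s>0$. The minimax rate changes form at $s=1$ and $s=2$. We then determine the minimax risk on these balls up to constants independent of both $n$ and $a\in(0,1/2]$, with estimators that depend on $s$. This gives the exact order of the largest noise level that does not slow down estimation.

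**AMS Subject Classification** 62G07 – 62C20

**Keywords.** Laguerre basis. Minimax rate. Model selection. Multiplicative noise. Small noise.

## 1. Introduction

Suppose that the available data are
$$Y_i=X_iU_i,\quad i=1,\dots,n,\qquad U_i\sim\mathcal U_{[1-a,1+a]},\quad 0<a\le 1. \tag{1.1}$$
All the variables $X_i,U_i$ are independent, $a$ is known, and the $X_i$ have an unknown density $f\in\mathbb L^2(\mathbb R^+)$. We estimate $f$ under integrated squared loss on the whole half-line.

For $a<1$, model (1.1) describes data masked by noise multiplication, as in Sinha et al. [2011]. The level $a$ is then chosen by whoever releases the data, so it is important to know how the risk depends on it. For $a=1$, (1.1) is a rescaled version of the multiplicative censoring model of Vardi [1989].

Comte and Dion [2016] estimate an auxiliary function $g$ by projection on the first $m$ Laguerre functions and recover $f$ by an explicit inversion. Their main result (Theorem 2.3 there) assumes that $f$ is bounded and that $\mathbb E[X_1^8]<\infty$. It bounds the risk of a penalized estimator, up to constants and remainder terms, by
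$$\inf_{m\le n^{1/3}}\Big\{\|g-g_m\|^2+\frac mn+\mathbb E[Y_1^2]\frac{m^3}{n}\Big\}, \tag{1.2}$$
where $g_m$ is the projection of $g$. This yields the rate $n^{-s/(s+3)}$ when $g$ has Sobolev-Laguerre regularity $s$.

Several works have gone further for related noises or losses. Belomestny et al. [2016] treat beta noise, with lower bounds up to a logarithmic factor; one of their statements is corrected in Belomestny et al. [2017]. For noise uniform on $[0,1]$ and under a moment condition, the variance order $m^{3/2}/n$ and the resulting exponent $2s/(2s+3)$ come from this line of work, see also Comte and Genon-Catalot [2018]. We do not claim this exponent as new. Belomestny and Goldenshluger [2020] obtain pointwise minimax rates for general noise. Brenner Miguel et al. [2021] obtain adaptive minimax rates on Mellin-Sobolev balls for the loss weighted by $x$. For the unweighted loss their method needs $\mathbb E[1/Y_1]<\infty$, which excludes the exponential density. These works keep the noise distribution fixed. Vanishing noise has been studied in additive deconvolution by Delaigle [2008] and van Es and Gugushvili [2010].

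We prove three results.

1. Theorem 2.2 is an oracle inequality whose only assumption is $f\in\mathbb L^2$. Under the assumptions of (1.2), its variance term is smaller by a factor of order at least $m^{3/2}$.
2. Theorem 2.3 shows that, for fixed $a$, the same estimator is minimax on Sobolev-Laguerre balls of every order $s>0$. No logarithm is lost, and no tail condition is added to the ball. The exponent $2s/(2s+3)$ is the correct one only for $s>2$.
3. Theorem 3.1 gives the minimax risk as a function of the pair $(n,a)$, for $a\le1/2$ and every $s>0$. The estimators used for this result depend on $s$.

To our knowledge, the assumption-free oracle inequality, the rates for $s\le2$ and the dependence on $a$ are new.

The estimator of Section 2 keeps the inversion formula of Comte and Dion [2016]. We taper the Laguerre coefficients with de la Vallée Poussin weights, project the result onto the set of sub-probability densities, and select $m$ by the method of Goldenshluger and Lepski [2011]. The projection is a classical correction, see Glad et al. [2003]. Here it is what produces the optimal rate for $s<1$, through an $\mathbb L^4$ bound on the stochastic error.

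Other ideas are borrowed as well. Heavy tails are known to create slower regimes in direct density estimation (Goldenshluger and Lepski [2014]). One kernel in Section 4.5 is a multiplicative version of the uniform deconvolution kernels of Groeneboom and Jongbloed [2003] and Belomestny and Goldenshluger [2021]. Our lower bounds use almost periodic perturbations, in the spirit of the latter paper and of Hall and Meister [2007].

Section 2 presents the adaptive estimator, its oracle inequality and its rates. Section 3 deals with the noise level. The proofs are in Section 4, and the Appendix states two standard tools.

## 2. Adaptive denoising of the density

**2.1. Notations.** We write $\|\cdot\|_p$ for the norm of $\mathbb L^p(\mathbb R^+)$, $\|\cdot\|$ for $\|\cdot\|_2$, and $\|\cdot\|_I$ for the norm of $\mathbb L^2(I)$. The Laguerre functions $\varphi_j(x)=\sqrt2L_j(2x)e^{-x}$, $j\ge0$, form an orthonormal basis of $\mathbb L^2(\mathbb R^+)$. Let $\mathcal S_m$ be the span of $\varphi_0,\dots,\varphi_{m-1}$ and $P_m$ the orthogonal projection on it. We set
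$$Du(x)=xu'(x),\qquad \psi_u=u+Du,\qquad \|u\|_{(s)}^2=\sum_{j\ge0}(2j+1)^s\langle u,\varphi_j\rangle^2 .$$
The Sobolev-Laguerre ball is
$$W^s(L)=\Big\{u\in\mathbb L^2(\mathbb R^+):\ \sum_{j\ge0}j^s\langle u,\varphi_j\rangle^2\le L\Big\}.$$
Finally, put $\delta=\log\frac{1+a}{1-a}$ and $c_k=(1+a)e^{k\delta}$. When $a=1$ we set $\delta=\infty$, and terms evaluated at an infinite argument or divided by an infinite $c_k$ are zero.

**2.2. Estimation strategy.** The density of $Y_1$ is $f_Y=Kf$, where
$$Ku(y)=\frac1{2a}\int_{y/(1+a)}^{y/(1-a)}\frac{u(x)}x\,dx .\qquad\text{In particular,}\quad yf_Y(y)\le\frac1a. \tag{2.1}$$
Following Comte and Dion [2016], define
$$g(x)=\frac1{2a}\Big[f\Big(\frac x{1+a}\Big)-f\Big(\frac x{1-a}\Big)\Big],\qquad Tu(x)=2a\sum_{k\ge0}u(c_kx). \tag{2.2}$$
By telescoping, $T$ is the inverse of the map $f\mapsto g$ on $\mathbb L^2$. For $1\le p<\infty$, the norm of $T$ on $\mathbb L^p$ is at most
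$$2a\sum_{k\ge0}c_k^{-1/p}=\frac{2a}{(1+a)^{1/p}-(1-a)^{1/p}}\le p. \tag{2.3}$$
Moreover $\|g\|_1\le1/a$ and $f_Y(y)=\int_y^\infty g(x)x^{-1}dx$.

The adjoint of $K$ is $K^*u(x)=\mathbb E[u(xU_1)]$. Since $\psi_t=(xt)'$,
$$K^*\psi_t(x)=\frac{(1+a)\,t((1+a)x)-(1-a)\,t((1-a)x)}{2a}. \tag{2.4}$$
Hence $\mathbb E[\psi_t(Y_1)]=\langle t,g\rangle$ for $t\in\mathcal S_m$.

For $m\in\mathcal M_n=\{1,\dots,\lfloor n^{2/3}\rfloor\}$, let $\lambda_j=\min\{1,(2-j/m)_+\}$ and
$$\widehat g_m=\sum_{j<2m}\lambda_j\widehat a_j\varphi_j,\qquad \widehat a_j=\frac1n\sum_{i=1}^n\psi_{\varphi_j}(Y_i).$$
Let $\Pi$ be the metric projection of $\mathbb L^2$ onto the closed convex set $\{u\ge0,\ \int u\le1\}$. Explicitly, $\Pi u=(u-\tau)_+$, where $\tau\ge0$ is the smallest number with $\int(u-\tau)_+\le1$. Our collection of estimators is
$$\widehat f_m=\Pi\,T\widehat g_m,\qquad m\in\mathcal M_n. \tag{2.5}$$

**2.3. Risk bound for the density estimator.** Set $g_m=P_mg$ and
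$$\mu_m=\mathbb E\sqrt{Y_1\wedge m},\qquad v_m=\min\Big\{\frac{m^{3/2}(1+\mu_m)}n,\ \frac m{n^{2/3}}\Big\}.$$

**Proposition 2.1.** *Let $a\in(0,1]$. For every density $f\in\mathbb L^2(\mathbb R^+)$ and every $m\in\mathcal M_n$,*
$$\mathbb E\|\widehat f_m-f\|^2\le C\|g-g_m\|^2+C_av_m,$$
*where $C$ is numerical and $C_a$ depends only on $a$.*

**2.4. Model selection.** Let $\widehat v_m$ be $v_m$ with $\mu_m$ replaced by $\widehat\mu_m=n^{-1}\sum_i\sqrt{Y_i\wedge m}$. For $\kappa>0$, define
$$B(m)=\max_{m'\in\mathcal M_n,\ m'\ge m}\big(\|\widehat f_{m'}-\widehat f_m\|^2-\kappa\widehat v_{m'}\big)_+,\qquad \widehat m=\underset{m\in\mathcal M_n}{\operatorname{argmin}}\{B(m)+\kappa\widehat v_m\}.$$

**Theorem 2.2.** *Let $a\in(0,1]$. There are a numerical constant $C$, and constants $\kappa_0$ and $C_a$ depending only on $a$, such that for all $\kappa\ge\kappa_0$, all $n\ge1$ and every density $f\in\mathbb L^2(\mathbb R^+)$,*
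$$\mathbb E\|\widehat f_{\widehat m}-f\|^2\le C\inf_{m\in\mathcal M_n}\big\{\|g-g_m\|^2+\kappa v_m\big\}+\frac{C_a}n .$$

The bias term is the one in (1.2), the collection of models is larger, and the remainder does not depend on $f$. If $\mathbb E\sqrt{X_1}<\infty$, then $v_m=O(m^{3/2}/n)$. Up to constants, Theorem 2.2 therefore contains Theorem 2.3 of Comte and Dion [2016].

**2.5. Minimax rates.** Regularity may be imposed on $f$, or on $g$ as in Comte and Dion [2016]. Let $\mathcal F^s(L)$ be the set of densities in $W^s(L)$. Let $\mathcal G^s(L)$ be the set of square integrable densities for which $g\in W^s(L)$. For a class $\mathcal C$, write
$$\mathcal R_{n,a}(\mathcal C)=\inf_{\widetilde f}\sup_{f\in\mathcal C}\mathbb E\|\widetilde f-f\|^2,$$
where the infimum is over all estimators based on $Y_1,\dots,Y_n$. Define
$$\rho_s(n)=\begin{cases}n^{-2s/(3s+3)},&0<s\le1,\\ n^{-2s/(s+5)},&1<s<2,\\ (\sqrt{\log n}/n)^{4/7},&s=2,\\ n^{-2s/(2s+3)},&s>2.\end{cases}$$

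**Theorem 2.3.** *Fix $a\in(0,1]$, $s>0$, $L>0$ and $\kappa\ge\kappa_0$. Let $\mathcal C$ be $\mathcal F^s(L)$ or $\mathcal G^s(L)$. There are $c,C>0$, depending only on $(a,s,L,\kappa)$, such that for all $n\ge2$,*
$$c\,\rho_s(n)\le\mathcal R_{n,a}(\mathcal C)\le\sup_{f\in\mathcal C}\mathbb E\|\widehat f_{\widehat m}-f\|^2\le C\rho_s(n).$$

The estimator $\widehat f_{\widehat m}$ uses neither $s$ nor $L$. For every $s>0$, the rate $\rho_s(n)$ is faster than $n^{-s/(s+3)}$ by a power of $n$.

## 3. The cost of the noise level

We now allow $a$ to vary with $n$. Define
$$\mathcal E_s(n,a)=\begin{cases}\min\big\{a^s,\ (a^2/n)^{s/(2s+2)},\ (a/n)^{2s/(3s+3)}\big\},&0<s\le1,\\[2pt] \min\big\{a^s,\ (a/n)^{2s/(s+5)}\big\},&1<s<2,\\[2pt] \min\big\{a^2,\ \big(a\sqrt{\log(e+na^{5/2})}\,/n\big)^{4/7}\big\},&s=2,\\[2pt] \min\big\{(a^{s-1}/n)^{2s/(3s+1)},\ (a/n)^{2s/(2s+3)}\big\},&s>2.\end{cases}$$

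**Theorem 3.1.** *Let $s,L>0$. There are $c,C>0$, depending only on $(s,L)$, such that for all $n\ge1$ and $0<a\le1/2$,*
$$c\,\big[n^{-2s/(2s+1)}+\mathcal E_s(n,a)\big]\le\mathcal R_{n,a}(\mathcal F^s(L))\le C\big[n^{-2s/(2s+1)}+\mathcal E_s(n,a)\big].$$
*The lower bound holds for all $a\in(0,1]$.*

The first term is the rate of the noiseless problem, and $\mathcal E_s$ is the price of masking. The upper bound is attained by estimators that depend on $s$. We do not claim adaptation uniformly in $a$.

Comparing each entry of $\mathcal E_s$ with $n^{-2s/(2s+1)}$ gives the following threshold.

**Corollary 3.2.** *Let $s,L>0$ and $a_n\in(0,1/2]$. Then $\mathcal R_{n,a_n}(\mathcal F^s(L))=O(n^{-2s/(2s+1)})$ if and only if $a_n=O(n^{-\gamma(s)/(2s+1)})$, where*
$$\gamma(s)=\begin{cases}s+3/2,&0<s\le1/2,\\ 2,&1/2\le s\le2,\\ s/(s-1),&s\ge2.\end{cases}$$

Since $\gamma(s)>1$, this level is smaller by a power of $n$ than the usual bandwidth $n^{-1/(2s+1)}$.

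## 4. Proofs

We write $A\lesssim B$ for $A\le CB$, and $A\asymp B$ when $A\lesssim B\lesssim A$. Constants may depend on $s$, $L$ and fixed orders of differentiation. They may depend on $a$ only in Sections 4.3 and 4.4, and where this is stated.

**4.1. Useful properties of the Laguerre basis.** Let $\mathcal Lu=-(xu')'+xu=-x^{-1}D^2u+xu$. We use the classical relations $|\varphi_j|\le\sqrt2$ and
$$\begin{aligned}\mathcal L\varphi_j&=(2j+1)\varphi_j,\\ 2x\varphi_j&=(2j+1)\varphi_j-(j+1)\varphi_{j+1}-j\varphi_{j-1},\\ 2D\varphi_j&=(j+1)\varphi_{j+1}-\varphi_j-j\varphi_{j-1}.\end{aligned} \tag{4.1}$$
For $t\in\bigcup_m\mathcal S_m$, they give $\|\sqrt x\,t'\|\le\|t\|_{(1)}$ and $\|Dt\|\lesssim\|t\|_{(2)}$. Also $\|u\|_{(2k)}=\|\mathcal L^ku\|$ for smooth, rapidly decreasing $u$.

**Lemma 4.1.** *Let $t\in\mathcal S_m$ with $\|t\|\le1$, let $y>0$, and put $\omega=1+m(y\wedge m)$. Then:*

*(i) $\|\sqrt x\,t'\|^2\le2m$, $\|Dt\|\le m$ and $\|(Dt)'\|\le4m$.*

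*(ii) $t(y)^2\lesssim m\wedge\sqrt{m/y}$ and $\psi_t(y)^2\lesssim m+m^{3/2}\sqrt{y\wedge m}$.*

*(iii) $\|D^it\|_{(0,y)}^2\le C_i\,\omega^i$ for every $i\ge0$.*

Taking the supremum over $t$ shows that the bounds in (ii) also hold for $\sum_{j<m}\varphi_j(y)^2$ and $\sum_{j<m}\psi_{\varphi_j}(y)^2$.

*Proof.* Point (i) follows from (4.1) and $(Dt)'=xt-\mathcal Lt$. It implies $\|Dt\|^2_{(0,y)}\le2m(y\wedge m)$.

For (ii), we have $t(y)^2\le2m$ and $t(y)^2\le2\int_y^\infty|tt'|\le2y^{-1/2}\|\sqrt x\,t'\|$. As $Dt(0)=0$, we also have $Dt(y)^2\le2\|Dt\|_{(0,y)}\|(Dt)'\|$.

For (iii) with $y\ge m$, iterate the fact that $D$ maps $\mathcal S_m$ into $\mathcal S_{m+1}$ with norm at most $m$. For $y<m$, the cases $i=0,1$ are proved. Let $t_1=(Dt)'\in\mathcal S_{m+1}$, so that $\|t_1\|\le4m$ and $D^{i+2}t=x(D+1)^it_1$. By induction, $\|D^{i+2}t\|_{(0,y)}\lesssim ym(1+my)^{i/2}$. □

**Lemma 4.2.** *Let $s>0$.*

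*(i) $\|x^{s/2}u\|\lesssim\|u\|_{(s)}$, and $\|u(c\,\cdot)\|_{(s)}\lesssim\|u\|_{(s)}$ uniformly for $c$ in a compact subset of $(0,\infty)$.*

*(ii) $\int_0^1x^{-1/2}|u(x)|dx\lesssim\|u\|_{(s)}$.*

*(iii) Let $S$ be a linear operator on $\mathbb L^2$ with norm $\lesssim1$, and let $0<\tau\le1$ and $\sigma\ge s$. If $\|St\|^2\lesssim\tau^\sigma\|t\|_{(\sigma)}^2$ on $\bigcup_m\mathcal S_m$, then $\|Su\|^2\lesssim\tau^s\|u\|_{(s)}^2$.*

*(iv) Let $u$ be smooth and supported in $[Re^{-3},Re^3]$. Suppose that $\|D^iu\|\le C_iA\eta^{-i}$ for all $i\ge0$, with $\eta\le1$. Then $\|u\|_{(s)}^2\lesssim A^2(R+R^{-1}\eta^{-2})^s$.*

*Proof.* (i) A tridiagonal matrix with entries $O(j+1)$ is bounded from $\|\cdot\|_{(\sigma+2)}$ to $\|\cdot\|_{(\sigma)}$. By (4.1), this applies to multiplication by $x$ and to $\mathcal L_c=c\mathcal L+(c^{-1}-c)x$. Since $\mathcal L^k[t(c\,\cdot)]=(\mathcal L_c^kt)(c\,\cdot)$, both claims hold for $s=2k$, $k\ge0$. Interpolation between weighted $\mathbb L^2$ spaces gives all $s$.

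(ii) For $t\in\mathcal S_m$, splitting the integral at $1/m$ bounds it by $2m^{-1/2}\|t\|_\infty+\sqrt{\log m}\,\|t\|\lesssim\sqrt{\log(em)}\,\|t\|$. Sum this over the dyadic blocks of the expansion of $u$.

(iii) Apply the hypothesis to the part of $u$ with indices $j<1/\tau$, and the $\mathbb L^2$ bound to the rest.

(iv) We have $\mathcal L^k=\sum_{i=0}^kx^{k-2i}p_{k,i}(D)$, with polynomials $p_{k,i}$ of degree at most $2i$. This proves the claim for $s=2k$. Hölder's inequality for the coefficients gives the other values of $s$. □

Now let $Q_mu=\sum_j\lambda_j\langle u,\varphi_j\rangle\varphi_j$, and set
$$q_x=\sum_j\lambda_j\varphi_j(x)\varphi_j\in\mathcal S_{2m},\qquad \Gamma(x,y)=\psi_{q_x}(y).$$
Then $\widehat g_m(x)=n^{-1}\sum_i\Gamma(x,Y_i)$ and $\mathbb E\widehat g_m=Q_mg$.

**Lemma 4.3.** *Uniformly in $x,y>0$,*
$$|\Gamma(x,y)|\lesssim m,\qquad \int_1^\infty\frac{\Gamma(x,y)^2}{\sqrt y}dy\lesssim m^{3/2},\qquad \int_0^\infty\Gamma(x,y)^2dx\lesssim m^{3/2}(1+\sqrt{y\wedge m}).$$

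*Proof.* The last bound follows from Lemma 4.1(ii). By (4.1),
$$\langle Dq_x,\varphi_i\rangle=-\lambda_i\psi_{\varphi_i}(x)+\tfrac i2(\lambda_{i-1}-\lambda_i)\varphi_{i-1}(x)+\tfrac{i+1}2(\lambda_i-\lambda_{i+1})\varphi_{i+1}(x).$$
Because of the taper, $i|\lambda_{i-1}-\lambda_i|\le2$, and this quantity vanishes for $i>2m$. Lemma 4.1(ii) then gives $\|Dq_x\|^2\lesssim m+m^{3/2}\sqrt x$ and $\|q_x\|^2\lesssim m\wedge\sqrt{m/x}$. Therefore
$$\|q_x\|\,\|Dq_x\|\lesssim m .$$
By Lemma 4.1(i), it follows that $Dq_x(y)^2\le2\|Dq_x\|\|(Dq_x)'\|\lesssim m^2$ and
$$\int_0^\infty\frac{Dq_x(y)^2}{\sqrt y}dy\le\|\sqrt y\,q_x'\|\,\|Dq_x\|\lesssim m^{3/2}.$$
Together with $|q_x(y)|\le4m$ and $\|q_x\|^2\le4m$, this proves the first two bounds. □

**4.2. The effect of the projection.**

**Lemma 4.4.** *Let $f\in\mathbb L^2$ be a density and let $u-f=u_1+u_2$ with $u_1,u_2\in\mathbb L^2$. Then*
$$\|\Pi u-f\|^2\le4\|u_1\|^2+4\min\{\|u_2\|_4^{4/3},\ \|u_2\|_\infty\}.$$

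*Proof.* Put $h=\Pi u-f$. Then $\|h\|_1\le2$ and, by the characterization of the projection, $\|h\|^2\le\langle u-f,h\rangle$. So either $\|h\|\le2\|u_1\|$ or $\|h\|^2\le2\langle u_2,h\rangle$. In the second case, use $\langle u_2,h\rangle\le2\|u_2\|_\infty$ and
$$\langle u_2,h\rangle\le\|u_2\|_4\|h\|_1^{1/2}\|h\|^{1/2}\le\sqrt2\,\|u_2\|_4\|h\|^{1/2}.\qquad\square$$

**4.3. Proof of Proposition 2.1 and Theorem 2.2.** Write $b_m=\|g-g_m\|^2$. Both results rest on the next lemma.

**Lemma 4.5.** *There are a numerical constant $C_1$, and constants $C_2,C_3$ depending only on $a$, such that*
$$\Delta=\max_{m\in\mathcal M_n}\big(\|\widehat f_m-f\|^2-C_1b_m-C_2\widehat v_m\big)_+\quad\text{satisfies}\quad\mathbb E\Delta\le C_3/n .$$

Jensen's inequality gives $\mathbb E\widehat v_m\le v_m$, and $v_m\ge1/n$. Proposition 2.1 follows.

For Theorem 2.2, take $\kappa_0=4C_2$ and fix $m\in\mathcal M_n$. The sequence $b_m$ is nonincreasing and $\widehat v_m$ is nondecreasing. So for $m'\ge m$,
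$$\|\widehat f_{m'}-\widehat f_m\|^2\le4C_1b_m+\kappa\widehat v_{m'}+4\Delta,$$
and hence $B(m)\le4C_1b_m+4\Delta$. If $\widehat m\le m$, then $\|\widehat f_{\widehat m}-\widehat f_m\|^2\le B(\widehat m)+\kappa\widehat v_m$. If $\widehat m>m$, then $\|\widehat f_{\widehat m}-\widehat f_m\|^2\le B(m)+\kappa\widehat v_{\widehat m}$. In both cases, the definition of $\widehat m$ bounds the right-hand side by $2B(m)+2\kappa\widehat v_m$. Thus
$$\|\widehat f_{\widehat m}-f\|^2\le18C_1b_m+5\kappa\widehat v_m+18\Delta .$$
Taking expectations proves the theorem. □

*Proof of Lemma 4.5.* Let $\xi_m=\widehat g_m-Q_mg=\xi_m^0+\xi_m^1$. Here $\xi_m^0$ and $\xi_m^1$ are the centred empirical means of $\Gamma(\cdot,Y_i)\mathbb 1_{Y_i\le1}$ and $\Gamma(\cdot,Y_i)\mathbb 1_{Y_i>1}$. Since $\|g-Q_mg\|^2\le b_m$, (2.3) and Lemma 4.4 give a numerical constant $C_1$ such that
$$\|\widehat f_m-f\|^2\le C_1b_m+C_1\min\big\{\|\xi_m\|^2,\ \|\xi_m^0\|^2+\|\xi_m^1\|_4^{4/3}\big\}. \tag{4.2}$$

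*Step 1: deviations in $\mathbb L^2$.* The norm $\|\xi_m\|$ is the supremum of the centred empirical means of $\psi_t$, over $t=Q_mh$ with $\|h\|\le1$. For such $t$, Lemma 4.1 and (2.1) give
$$\|\psi_t\|_\infty\lesssim m,\qquad \mathbb E[\psi_t(Y_1)^2]\le2\|t\|_\infty^2+\frac2a\|\sqrt y\,t'\|^2\lesssim m. \tag{4.3}$$
By Lemma 4.3, $\mathbb E\|\xi_m\|^2\le H_m^2:=Cm^{3/2}(1+\mu_m)/n$. Apply Theorem A.1 with $M\asymp m$ and $v\asymp m$. As $m\le n^{2/3}$, we have $nH_m/M\gtrsim n^{1/3}$, and so
$$\sum_{m\in\mathcal M_n}\mathbb E(\|\xi_m\|^2-4H_m^2)_+\lesssim\sum_{m\in\mathcal M_n}\Big(\frac mne^{-c\sqrt m}+\frac{m^2}{n^2}e^{-cn^{1/3}}\Big)\lesssim\frac1n. \tag{4.4}$$
The same argument gives
$$\sum_{m\in\mathcal M_n}\mathbb E(\|\xi_m^0\|^2-Cm^{3/2}/n)_+\lesssim1/n. \tag{4.5}$$
By Hoeffding's inequality, the event $\Omega_m=\{\widehat\mu_m\ge\mu_m-1/2\}$ satisfies $\mathbb P(\Omega_m^c)\le e^{-n/(2m)}\le e^{-n^{1/3}/2}$. On $\Omega_m$ we have $1+\mu_m\le2(1+\widehat\mu_m)$. Moreover,
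$$\sum_{m\in\mathcal M_n}H_m^2\,\mathbb P(\Omega_m^c)\lesssim1/n. \tag{4.6}$$

*Step 2: deviations in $\mathbb L^4$.* Let $\sigma^2(x)=\mathbb E[\Gamma(x,Y_1)^2\mathbb 1_{Y_1>1}]$. By Lemma 4.3, both marginal integrals of the kernel $\Gamma(x,y)^2y^{-1/2}\mathbb 1_{y>1}$ are $\lesssim m^{3/2}$. By Schur's test, this kernel defines an operator of norm $\lesssim m^{3/2}$ on $\mathbb L^2$. It maps $\sqrt y\,f_Y$ to $\sigma^2$, and $\|\sqrt y\,f_Y\|^2\le1/a$ by (2.1). Hence $\int\sigma^4\lesssim m^3$.

Lemma 4.3 also gives $\sup_y\|\Gamma(\cdot,y)\|_4^4\lesssim m^4$. The formula for the fourth moment of an empirical mean now yields
$$\mathbb E\|\xi_m^1\|_4^4\lesssim\frac{m^3}{n^2}+\frac{m^4}{n^3}\lesssim\frac{m^3}{n^2}.$$

By duality, $\|\xi_m^1\|_4$ is the supremum of the centred empirical means of $\mathbb 1_{y>1}\int h(x)\Gamma(x,y)dx$, over $\|h\|_{4/3}\le1$. These functions are bounded by $M\asymp m$. To bound their variance, consider the map $h\mapsto\int h(x)\Gamma(x,\cdot)dx$ with values in $\mathbb L^2(\mathbb 1_{y>1}f_Y\,dy)$. On $\mathbb L^2$, its squared norm is $\lesssim m$ by (4.3). On $\mathbb L^1$, it is at most $\sup_x\sigma^2(x)\lesssim m^{3/2}$, by (2.1) and Lemma 4.3. The Riesz-Thorin theorem therefore allows $v\asymp m^{5/4}$.

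Apply Theorem A.1 with $H^2=Cm^{3/2}/n$. Then $nH^2/v\gtrsim m^{1/4}$ and $nH/M\gtrsim n^{1/3}$. For $m\ge n^{1/3}/2$, this gives $\mathbb E(\|\xi_m^1\|_4^2-4H^2)_+\lesssim e^{-cn^{1/12}}$. Using $(z^{2/3}-w^{2/3})_+\le(z-w)_+^{2/3}$ and Jensen's inequality, we obtain
$$\sum_{m\in\mathcal M_n,\ m\ge n^{1/3}/2}\mathbb E\big(\|\xi_m^1\|_4^{4/3}-Cmn^{-2/3}\big)_+\lesssim1/n. \tag{4.7}$$

*Step 3: conclusion.* If $\widehat v_m=m^{3/2}(1+\widehat\mu_m)/n$, use the first term of the minimum in (4.2). For $C_2$ large, the $m$-th term in $\Delta$ is then $\lesssim(\|\xi_m\|^2-4H_m^2)_++H_m^2\mathbb 1_{\Omega_m^c}$.

Otherwise $\widehat v_m=mn^{-2/3}\le2m^2/n$, so $m\ge n^{1/3}/2$. Also $m^{3/2}/n\le\widehat v_m$, because $m\le n^{2/3}$. We then use the second term of the minimum. For $C_2$ large, the $m$-th term in $\Delta$ is at most $C_1$ times the sum of the positive parts in (4.5) and (4.7).

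Summing (4.4)–(4.7) proves the lemma. □

**4.4. Proof of the upper bound in Theorem 2.3.** On either class, $\|g\|_{(s)}\lesssim1$. For $\mathcal F^s(L)$ this follows from Lemma 4.2(i), and for $\mathcal G^s(L)$ from $|\langle g,\varphi_0\rangle|\le\sqrt2/a$. Hence $b_m\lesssim m^{-s}$.

For $s\le1$, use $v_m\le mn^{-2/3}$ and take $m\asymp n^{2/(3s+3)}$ in Theorem 2.2.

For $s>1$, the identity $f_Y(y)=\int_y^\infty g(x)x^{-1}dx$ and the Cauchy-Schwarz inequality give
$$\mu_m\le\int|g(x)|\sqrt{x\wedge m}\,dx\le\frac1a+\|x^{s/2}g\|\Big(\int_1^\infty(x\wedge m)x^{-s}dx\Big)^{1/2}.$$
So $\mu_m$ is $\lesssim m^{1-s/2}$, $\sqrt{\log(em)}$ or $1$, according as $s<2$, $s=2$ or $s>2$. Take $m\in\mathcal M_n$ of order $n^{2/(s+5)}$, $(n/\sqrt{\log n})^{2/7}$ or $n^{2/(2s+3)}$, respectively. □

**4.5. Proof of the upper bound in Theorem 3.1.** Here $a\le1/2$, so $2a\le\delta\le3a$. For $f\in\mathcal F^s(L)$ we have $\|f\|_{(s)}\lesssim1$, and $\mathbb E[Y_1^{-1/2}]\lesssim1$ by Lemma 4.2(ii).

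Put $m_0=n^{2/(2s+1)}$. Define $m_1$ by letting $m_1^{-s}$ be the minimum in $\mathcal E_s(n,a)$, with the entry $a^s$ removed when $s\le2$. Let
$$V(m)=\begin{cases}m\min\{a/\sqrt n,\ (a/n)^{2/3}\},&s\le1,\\ am^{(5-s)/2}/n,&1<s<2,\\ am^{3/2}\sqrt{\log(e+am)}/n,&s=2,\\ \min\{am^{3/2},\ a^{s-1}m^{(s+1)/2}\}/n,&s>2.\end{cases}$$
For all $a\in(0,1]$, the function $V$ is increasing, $V(2m)\lesssim V(m)$, $m_1\gtrsim1$ and $V(m_1)\asymp m_1^{-s}$. For $s=2$, the last relation uses $\log(e+am_1)\asymp\log(e+na^{5/2})$.

Step 1 below gives an estimator with risk $\lesssim m_0^{-s}+a^s$ for $s\le2$. Steps 2 and 3 give, for $m=\lceil m_0\wedge m_1\rceil$, an estimator with risk
$$\lesssim m^{-s}+\sqrt m/n+V(m)\lesssim m_0^{-s}+m_1^{-s}. \tag{4.8}$$
Together these prove the upper bound.

We will use the following fact. Let $\zeta$ be a random variable with $|\zeta|\le\eta\wedge\log2$. Since $u(xe^\zeta)-u(x)=\int_0^\zeta Du(xe^z)dz$, Minkowski's inequality gives
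$$\|\mathbb E[u(\cdot\,e^\zeta)]-u\|_{(\alpha,\beta)}\lesssim\eta\,\|Du\|_{(\alpha/2,2\beta)}. \tag{4.9}$$
This applies with $\eta=2a$ to $K^*$, for which $\zeta=\log U_1$. It also applies with $\eta=2a$ to $\widetilde K=(2a/\delta)K$, for which $\zeta$ is uniform on $[-\log(1+a),-\log(1-a)]$.

*Step 1: ignoring the noise.* Let
$$\widetilde f_m^{\,0}=\frac{2a}\delta\sum_{j<m}\Big(\frac1n\sum_i\varphi_j(Y_i)\Big)\varphi_j .$$
Its mean is $P_m\widetilde Kf$. By Lemma 4.1(ii), its integrated variance is $\lesssim\sqrt m\,\mathbb E[Y_1^{-1/2}]/n$. By Lemma 4.2(i), $\|\widetilde Kf\|_{(s)}\lesssim1$. Thus, for $0<R\le\infty$,
$$\mathbb E\|\widetilde f_m^{\,0}-f\|_{(0,R)}^2\lesssim m^{-s}+\sqrt m/n+\|\widetilde Kf-f\|_{(0,R)}^2. \tag{4.10}$$
By (4.9), $\|\widetilde Kt-t\|^2\lesssim a^2\|t\|_{(2)}^2$. For $s\le2$, Lemma 4.2(iii) then gives $\|\widetilde Kf-f\|^2\lesssim a^s$. Taking $R=\infty$ and $m=\lceil m_0\rceil$ gives the announced risk.

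If $R=1/(a^2m)$, then (4.9) gives $\|\widetilde Kt-t\|^2_{(0,R)}\lesssim a^2R\|\sqrt x\,t'\|^2\le\|t\|_{(1)}^2/m$. For this $R$ and $s\le1$, Lemma 4.2(iii) shows that the last term of (4.10) is $\lesssim m^{-s}$.

*Step 2: the case $s>1$.* Define
$$\Psi_u(y)=2a\sum_{k\ge0}c_k^{-1}\psi_u(y/c_k),\qquad\text{and note that}\quad 2a\sum_{k\ge0}c_k^{-1}=1 .$$
By (2.4) and telescoping, $K^*\Psi_u=u$ whenever $u$ and $Du$ are bounded and continuous. Since $K^*$ commutes with $D$ and with dilations, $\Psi_{K^*u}=u$ as well. The estimator
$$\sum_{j<m}\Big(\frac1n\sum_i\Psi_{\varphi_j}(Y_i)\Big)\varphi_j$$
is therefore unbiased for $P_mf$, and its squared bias is $\lesssim m^{-s}$.

Fix an integer $N\ge s$, and put $z=a^2m(y\wedge m)$ and $\Theta(y)=\min\{z^N,\sqrt z\}$. We claim that
$$\sum_{j<m}\Psi_{\varphi_j}(y)^2=\sup_{t\in\mathcal S_m,\ \|t\|\le1}\Psi_t(y)^2\lesssim\sqrt{m/y}+m\,\Theta(y). \tag{4.11}$$
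For $y\le1/m$, Lemma 4.1(ii) gives $\Psi_t(y)^2\le\sup_{x\le y}\psi_t(x)^2\lesssim m$, which suffices.

For $y>1/m$, we use the large sieve argument of Gallagher [1967]. Put $x_k=y/c_k$ and $\Phi(x)=x\psi_u(x)^2$. Jensen's inequality gives $\Psi_u(y)^2\le(2a/y)\sum_k\Phi(x_k)$. The interval $[x_{k+1},x_k]$ has logarithmic length $\delta$, so
$$\delta\,\Phi(x_k)\le\int_{x_{k+1}}^{x_k}\big(\Phi+\delta|D\Phi|\big)\frac{dx}x .$$
Summing over $k$ gives
$$\Psi_u(y)^2\lesssim y^{-1}\big(\|\psi_u\|^2_{(0,y)}+a\|\psi_u\|_{(0,y)}\|D\psi_u\|_{(0,y)}\big).$$
Take $u=(I-K^*)^rt$ with $r\in\{0,N\}$. By (4.9) and Lemma 4.1(iii),
$$\|D^iu\|_{(0,y)}\lesssim a^r\|D^{i+r}t\|_{(0,2^ry)}\lesssim a^r\omega^{(i+r)/2}.$$
As $\omega\le2m(y\wedge m)$, we obtain
$$\Psi_{(I-K^*)^rt}(y)^2\lesssim mz^r(1+\sqrt z).$$
If $z\ge1$, the choice $r=0$ proves (4.11). If $z<1$, use $r=N$ in the identity
$$\Psi_t=\sum_{i<N}(I-K^*)^it+\Psi_{(I-K^*)^Nt}.$$
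At the point $y$, the square of the first sum is $\lesssim\sup_{x\ge2^{-N}y}t(x)^2\lesssim\sqrt{m/y}$. This proves (4.11).

The function $\Theta$ is nondecreasing, $\Theta(2y)\lesssim\Theta(y)$, and $Y_1\le2X_1$. By the Cauchy-Schwarz inequality and Lemma 4.2(i),
$$\big(\mathbb E\,\Theta(Y_1)\big)^2\lesssim\Theta(1)^2+\int_1^\infty\Theta(x)^2x^{-s}dx .$$
We bound the right-hand side in three cases.

- For $1<s<2$, the inequality $\Theta^2\le z$ gives the bound $a^2m^{3-s}$.
- For $s=2$, use $\Theta^2\le\min\{z,z^2\}$. The ranges $x\le1/(a^2m)$ and $x\ge m$ each contribute at most $a^2m$. The remaining range contributes at most $a^2m\log_+(a^2m^2)$. The bound is $a^2m\log(e+am)$.
- For $s>2$, the inequality $\Theta^2\le z$ gives $a^2m$. Also $\Theta(1)^2\le(a^2m)^{s-1}$, and the integral is at most $(a^2m)^{s-1}\int_0^\infty\min\{w^{2N},w\}\,w^{-s}dw$, which is finite. The bound is $\min\{a^2m,(a^2m)^{s-1}\}$.

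In each case $m\,\mathbb E\Theta(Y_1)/n\lesssim V(m)$. With (4.11), this proves (4.8).

*Step 3: the case $s\le1$.* Let $R=1/(a^2m)$. For $j\ge0$, put
$$I_j=(2^jR,2^{j+1}R]\cap(0,m],\qquad \eta_j=a2^{-j/2}=(2^jRm)^{-1/2},\qquad h_j(z)=\eta_j^{-1}(1-|z|/\eta_j)_+ .$$
For $x\in I_j$, define
$$Z(x,y)=\frac{2a}y\sum_{k\ge0}h_j'\Big(\log\frac y{c_kx}\Big).$$
Let $\widetilde f$ be equal to $\widetilde f_m^{\,0}$ on $(0,R]$, to $n^{-1}\sum_iZ(\cdot,Y_i)$ on $(R,m]$, and to $0$ on $(R\vee m,\infty)$. The estimator is $\Pi\widetilde f$.

Integration in $y$ and telescoping give $\mathbb E[Z(x,Y_1)\mid X_1]=X_1^{-1}h_j(\log(X_1/x))$. Hence $\mathbb E Z(x,Y_1)=\int f(xe^z)h_j(z)dz$. The bias on $(R,m]$ is thus $Sf$, where
$$St=\sum_j\mathbb 1_{I_j}\Big(\int t(\cdot\,e^z)h_j(z)dz-t\Big).$$
The operator $S$ is bounded on $\mathbb L^2$, and (4.9) gives
$$\|St\|^2\lesssim\sum_j\eta_j^2\|Dt\|^2_{(2^{j-1}R,\,2^{j+2}R)}\lesssim\|t\|_{(1)}^2/m .$$
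By Lemma 4.2(iii), $\|Sf\|^2\lesssim m^{-s}$. Also $\|f\|^2_{(m,\infty)}\lesssim m^{-s}$ by Lemma 4.2(i). Let $\xi=(\widetilde f-\mathbb E\widetilde f)\mathbb 1_{(R,m]}$. Step 1 and Lemma 4.4 yield
$$\mathbb E\|\Pi\widetilde f-f\|^2\lesssim m^{-s}+\sqrt m/n+\min\big\{(\mathbb E\|\xi\|_4^4)^{1/3},\ \mathbb E\|\xi\|_\infty\big\}. \tag{4.12}$$

Since $2\eta_j\le\delta$, the terms of $Z(x,\cdot)$ have disjoint supports. So, for almost every $y$,
$$Z(x,y)=\frac{2a}{\eta_j^2\,y}\,\mathbb 1_{y>y_0}\,(\mathbb 1_{A_+}-\mathbb 1_{A_-})(\log y\bmod\delta). \tag{4.13}$$
Here $y_0=c_0xe^{-\eta_j}\ge x/2$, and $A_\pm$ are arcs of length $\eta_j$ that depend on $x$. In particular $|Z(x,y)|\le2amx/y$ and $|Z|\le4am$.

We first bound $\|\xi\|_4$. Given $X_1$, the variable $\log Y_1$ has density at most $1/a$ on an interval of length $\delta$. So $Z(x,Y_1)\ne0$ with conditional probability at most $2\eta_j/a$, and only if $3X_1\ge x$. Since $Y_1\ge X_1/2$, for $x\in I_j$,
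$$\sigma^2(x):=\mathbb E[Z(x,Y_1)^2]\lesssim am^{3/2}(2^jR)^{-1/2}\pi_j,\qquad \pi_j=\mathbb E\big[(2^jR/X_1)^2\mathbb 1_{3X_1\ge2^jR}\big].$$
We have $\sum_j\pi_j\le12$, so $\int_R^m\sigma^4\lesssim a^2m^3$ and $\int_R^m\sigma^2\lesssim am^2$. Our choice of $m$ satisfies $am\le2n$. Therefore
$$\mathbb E\|\xi\|_4^4\lesssim\frac1{n^2}\int_R^m\sigma^4+\frac{a^2m^2}{n^3}\int_R^m\sigma^2\lesssim\frac{a^2m^3}{n^2}.$$

To bound $\|\xi\|_\infty$, insert $y^{-1}\mathbb 1_{y>y_0}=\int_{y_0}^\infty\mathbb 1_{y_0<y\le w}\,w^{-2}dw$ in (4.13). This gives
$$\|\xi\|_\infty\lesssim am\,\sup_{\mathcal B}|(\mathbb P_n-\mathbb P)(\mathcal B)| .$$
The supremum is over rectangles of the plane, and $\mathbb P_n$ is the empirical law of the pairs $(Y_i,\log Y_i\bmod\delta)$. Rectangles form a Vapnik-Chervonenkis class, so the supremum has expectation $\lesssim n^{-1/2}$, whatever the underlying law (van der Vaart and Wellner [1996], Theorems 2.6.7 and 2.14.1). Hence $\mathbb E\|\xi\|_\infty\lesssim am/\sqrt n$.

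The minimum in (4.12) is thus $\lesssim V(m)$, which proves (4.8). □

**4.6. Proof of the lower bounds in Theorems 2.3 and 3.1.** Here $a\in(0,1]$. Put $\delta_*=\delta\wedge1$, so that $a\le\delta_*\le3a$.

**Lemma 4.6.** *Let $m\ge1$ be real and let $\ell\in[a,1]$. Let $\mathcal P$ be a set of $\Lambda$ points of $[1,m]$ whose successive ratios are at least $e^6$, with $\Lambda=1$ unless $s=2$. Suppose that there are numbers $p_R>0$ such that*
$$\sum_{R\in\mathcal P}p_R\lesssim1,\qquad \sum_{R\in\mathcal P}\frac{p_R^2}{R\ell}\Big(R+\frac1{R\ell^2}\Big)^s\lesssim1, \tag{4.14}$$
*and such that, for every $R\in\mathcal P$,*
$$a^2mR\ge1,\qquad \frac{m^{-s}}\Lambda\lesssim\frac{p_R^2}{R\ell},\qquad \frac{m^{-s}}\Lambda\lesssim\frac{a\ell p_Rm^{3/2}R^{1/2}}n. \tag{4.15}$$
*Then $\mathcal R_{n,a}(\mathcal F^s(L))\gtrsim m^{-s}$. The same holds for $\mathcal G^s(L)$, with a constant that may depend on $a$.*

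*Proof.* Replacing $\ell$ by $\ell\vee\delta_*$ changes only the constants, so we assume $\ell\ge\delta_*$.

*The base densities.* Fix a smooth $\chi\ge0$ supported in $(-3,3)$ and equal to $1$ on $[-2,2]$. Let $d_R$ be the density proportional to $\chi(\ell^{-1}\log(x/R))$. Then $d_R\asymp1/(R\ell)$ on $[Re^{-2\ell},Re^{2\ell}]$, and $\|D^id_R\|\lesssim(R\ell)^{-1/2}\ell^{-i}$.

*The perturbations.* For each $R\in\mathcal P$, put
$$J=\lceil\delta_*\sqrt{mR}\rceil,\qquad \eta=\delta_*/J\asymp(mR)^{-1/2},\qquad N=\lfloor\ell/\delta_*\rfloor\asymp\ell/a .$$
Fix a nonzero smooth function $\beta$ supported in $(0,1)$ with $\int\beta=0$. Let $w_c(x)=\eta\,\beta((x/c-1)/\eta)$, which is supported in $(c,ce^\eta)$. It satisfies
$$\int Dw_c=0,\qquad |D^{i+1}w_c|\lesssim\eta^{-i},\qquad \|Dw_c\|^2\asymp c\eta,\qquad \|w_c\|^2\asymp c\eta^3 .$$
With $\alpha_k=(1-|k|/N)_+$ and $0\le j<J$, define
$$W_{R,j}=\sum_{|k|<N}\alpha_k\,w_{Re^{j\eta+k\delta}},\qquad u_{R,j}=DW_{R,j}.$$
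If $\delta>1$, then $N=1$ and the sum reduces to $w_{Re^{j\eta}}$. The supports of all these bumps are disjoint and lie in $[Re^{-\ell},Re^\ell]$. Hence $\|u_{R,j}\|^2\asymp NR\eta$.

By (2.1),
$$Ku_{R,j}(y)=\frac1{2a}\Big[W_{R,j}\Big(\frac y{1-a}\Big)-W_{R,j}\Big(\frac y{1+a}\Big)\Big].$$
Suppose $\delta\le1$ and put $x=y/(1+a)$. The bracket then equals $\sum_k(\alpha_{k+1}-\alpha_k)\,w_{Re^{j\eta+k\delta}}(x)$, and $|\alpha_{k+1}-\alpha_k|\le1/N$. Therefore
$$\|Ku_{R,j}\|^2\lesssim\frac{R\eta^3}{a^2N}. \tag{4.16}$$
If $\delta>1$, the same bound follows from the triangle inequality.

On the support of $Ku_{R,j}$, one endpoint of the integration interval in (2.1) lies in $[Re^{-\ell},Re^\ell]$. That interval thus contains a subinterval of $[Re^{-2\ell},Re^{2\ell}]$ of logarithmic length $\delta_*$. Consequently,
$$Kd_R\gtrsim\frac1{R\ell}\quad\text{on the support of }Ku_{R,j}. \tag{4.17}$$

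*The hypotheses.* Let $f_*(x)=e^{-x}$. For $\theta_{R,j}\in\{0,1\}$, set
$$f_\theta=\Big(1-\varepsilon_1\sum_Rp_R\Big)f_*+\varepsilon_1\sum_Rp_Rd_R+\sum_RA_R\sum_j\theta_{R,j}u_{R,j},\qquad A_R^2=\frac{\varepsilon_2m^{-s}}{\Lambda R\ell}.$$
We choose the constant $\varepsilon_1$ small, and then $\varepsilon_2$ small. By the second condition in (4.15), the perturbation at $R$ is at most $\varepsilon_1p_Rd_R/2$ in absolute value. So $f_\theta$ is a density and $f_\theta\ge\varepsilon_1p_Rd_R/2$.

By Lemma 4.2(iv) and (4.14), $\|\sum_Rp_Rd_R\|_{(s)}^2\lesssim1$. Since $R+R^{-1}\eta^{-2}\lesssim m$, the same lemma bounds the squared $\|\cdot\|_{(s)}$-norm of the perturbation by a constant times $\sum_RA_R^2R\ell\,m^s=\varepsilon_2$. When $\Lambda>1$, these squared norms add over $R$, because $\|u\|_{(2)}=\|\mathcal Lu\|$ and the supports are disjoint. As $f_*$ is a multiple of $\varphi_0$, it contributes nothing to the sum defining $W^s(L)$. Hence $f_\theta\in\mathcal F^s(L)$.

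For $\mathcal G^s(L)$, take instead $f_*=T(e^{-\cdot})$. This is a square integrable density whose auxiliary function is $e^{-x}$. Lemma 4.2(i) then shows that $f_\theta\in\mathcal G^s(L)$ for small $\varepsilon_1,\varepsilon_2$, which may now depend on $a$.

*The testing bound.* Let $\theta$ and $\theta'$ differ only in the coordinate $(R,j)$. By (4.16), (4.17) and the last condition in (4.15), the Kullback divergence between the laws of the two samples is at most
$$n\int\frac{(Kf_\theta-Kf_{\theta'})^2}{Kf_{\theta'}}\lesssim nA_R^2\,\frac{R\eta^3}{a^2N}\,\frac{R\ell}{\varepsilon_1p_R}\asymp\frac{\varepsilon_2}{\varepsilon_1}\,\frac{n\,m^{-s}}{\Lambda a\ell p_Rm^{3/2}R^{1/2}}\lesssim\frac{\varepsilon_2}{\varepsilon_1}.$$
This is at most $1$ for small $\varepsilon_2$. Since $JN\eta\asymp\ell$, Lemma A.2 bounds the minimax risk from below by a constant times $\sum_RJA_R^2NR\eta\asymp\varepsilon_2m^{-s}$. □

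*The noiseless term.* Use the same form of hypotheses with $\Lambda=R=\ell=p_R=1$ and $m=m_0$, but take $J=\lceil\sqrt m\rceil$, $\eta=1/J$ and $u_j=Dw_{e^{j\eta}}$. Membership in the class is checked as above. The divergence between neighbouring laws of the $Y$-sample is at most the one for the $X$-sample. The latter is $\lesssim n\varepsilon_2m^{-s}\eta/\varepsilon_1\lesssim\varepsilon_2/\varepsilon_1$. Lemma A.2 gives the lower bound $m_0^{-s}=n^{-2s/(2s+1)}$.

*The term $\mathcal E_s$.* We apply Lemma 4.6 with $m=\mathcal E_s(n,a)^{-1/s}$. Thus $m=m_1\vee a^{-1}$ for $s\le2$, and $m=m_1$ for $s>2$. In all cases $m\ge1$ and $m^{-s}\lesssim V(m)$.

*Case $s\le1$.* Take $R=\max\{m^s,1/(a^2m)\}$, $\ell=m^s/R$ and $p_R=1$. Since $am\ge1$, we have $R\le m$ and $\ell=\min\{1,a^2m^{1+s}\}\ge a$. Moreover $R\ell=m^s$ and $1/(R\ell^2)\le1/(Ra^2)\le m$. This gives (4.14) and the first two conditions in (4.15). For the last one, $m\ge m_1$ implies
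$$\frac{a\ell m^{3/2}R^{1/2}}n=m^{-s}\min\Big\{\frac{am^{3(1+s)/2}}n,\ \frac{a^2m^{2(1+s)}}n\Big\}\ge m^{-s}.$$

*Case $1<s<2$.* Take $R=m$, $\ell=1$ and $p_R=m^{(1-s)/2}$. Then $a^2mR\ge1$ and $p_R^2/R=m^{-s}$, and the last quantity in (4.15) equals $V(m)$. All the conditions hold.

*Case $s=2$.* Take $\ell=1$, and let $\mathcal P$ consist of the points $me^{-6i}$, $i\ge0$, that are at least $\max\{1,1/(a^2m)\}$. Then
$$\Lambda\asymp1+\log\min\{m,a^2m^2\}\asymp\log(e+am).$$
With $p_R=(\Lambda R)^{-1/2}$, condition (4.14) holds and $p_R^2/R\ge m^{-2}/\Lambda$. The last quantity in (4.15) is $am^{3/2}\Lambda^{-1/2}/n\asymp V(m)/\Lambda$, as required.

*Case $s>2$.* Here $V(m)=m^{-s}$. If $am<1$, then $m^{-s}\le a^{s-1}m^{(s+1)/2}/n\le\sqrt m/n$. So $m\ge m_0$, and the noiseless term already gives the bound. If $am\ge1$, take $R=\max\{1,1/(a^2m)\}\le m$, $\ell=1$ and $p_R=R^{(1-s)/2}$. Then $p_R^2/R=R^{-s}\ge m^{-s}$ and (4.14) holds. The last quantity in (4.15) is $am^{3/2}R^{1-s/2}/n=V(m)$.

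This proves the lower bound of Theorem 3.1 for all $a\in(0,1]$. The same bound holds for $\mathcal G^s(L)$ with a constant depending on $a$. For fixed $a$ and $n\ge2$, we have $\mathcal E_s(n,a)\ge c_a\rho_s(n)$, which gives the lower bound of Theorem 2.3. □

## Appendix

The first tool is the integrated form of Talagrand's inequality. It follows from Klein and Rio [2005] and is Theorem 5.7 of Comte and Dion [2016] with $\alpha=1/2$. The suprema in Section 4.3 can be restricted to countable dense sets.

**Theorem A.1.** *Let $Y_1,\dots,Y_n$ be i.i.d., let $\mathcal H$ be a countable class of measurable functions, and put*
$$\mathcal Z=\sup_{h\in\mathcal H}\Big|\frac1n\sum_{i=1}^n\big(h(Y_i)-\mathbb Eh(Y_i)\big)\Big| .$$
*Suppose that $\sup_h\|h\|_\infty\le M$, $\sup_h\operatorname{Var}h(Y_1)\le v$ and $\mathbb E\mathcal Z\le H$. Then, for numerical constants $c,C>0$,*
$$\mathbb E(\mathcal Z^2-4H^2)_+\le C\Big(\frac vn\,e^{-cnH^2/v}+\frac{M^2}{n^2}\,e^{-cnH/M}\Big).$$

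The second is Assouad's lemma, see Tsybakov [2009], Section 2.7.2, applied coordinate by coordinate.

**Lemma A.2.** *Let $f_\theta=f_0+\sum_{j=1}^J\theta_ju_j$, $\theta\in\{0,1\}^J$, where the $u_j\in\mathbb L^2$ have disjoint supports. Suppose that the Kullback divergence between the laws of the data is at most $1$ whenever $\theta$ and $\theta'$ differ in one coordinate. Then, for a numerical constant $c>0$,*
$$\inf_{\widetilde f}\max_\theta\mathbb E_\theta\|\widetilde f-f_\theta\|^2\ge c\sum_{j=1}^J\|u_j\|^2 .$$
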